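# Sample Efficient Reinforcement Learning at Every Horizon by Reusing Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning for systems $S_{h+1}=f_h(S_h,A_h)+W_h$ in which the dynamics are known and the disturbance laws are not. Alharbi, Roozbehani and Dahleh showed that one observed disturbance can be reused at all states and actions. We show that it can also be reused at all times. With $M$ distinct disturbance laws, the minimax regret over $K$ episodes is $\tilde\Theta(\sqrt{Mv^\star K}+MB)$, capped at $BK$. Here $v^\star$ is the variance of the optimal policy's return and $B$ bounds that return. The horizon and the number of states enter only through logarithms. Moreover, if one disturbance can change the optimal value by at most $b$, then $\tilde{\mathcal O}(b^2/\epsilon^2)$ samples suffice for a loss of $\epsilon$ per step. In discounted problems this sample size does not depend on the discount factor at all. Planning in the empirical model can need exponentially more samples. Our main tool is a deterministic procedure that answers exponentially many adaptively chosen expectation queries, each with Bernstein accuracy up to logarithmic factors.

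| Algorithm | Disturbances | Regret, up to logarithms |
|---|---|---|
| UCB-f (Alharbi et al. 2024) | one law per step | $\sqrt{H^7K}$ |
| ExAVI (Maran et al. 2026) | Markov on $\mathcal W$ | $H^2\sqrt{\lvert\mathcal W\rvert K}+H^3\lvert\mathcal W\rvert^2$ |
| Plug-in (Wan et al. 2024) | one law | $H\sqrt{rK}$, where $r\le\lvert\mathcal W\rvert$ |
| **This work** (upper and lower bound) | $M$ laws | $\min\{BK,\ \sqrt{Mv^\star K}+MB\}$ |

*Table 1: Regret with known dynamics. Always $M,B\le H$ and $v^\star\le B^2$.*

## 1 Introduction

**Motivations.** A warehouse may face the same demand distribution every day and plan years ahead. Its dynamics are known, so a single distribution is all that it has to learn. Yet existing guarantees require data that grow polynomially with either the planning horizon or the number of possible demands. With many products, the latter is exponentially large. We therefore ask:

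> *When the dynamics are known, does controlling the system take more data than estimating a single expectation?*

The obstacle is overfitting. Each Bellman backup averages a value function produced by earlier backups. If all backups use the same samples, that function depends on the samples it is averaged over. Fresh samples for each backup cost a factor of the horizon. Learning the entire law costs a factor of its support size.

**Systems of Interest.** We use the additive disturbance model of Alharbi et al. (2024), allowing vector states and time-varying dynamics and rewards. The disturbances are independent and follow $M$ unknown laws on a known schedule. Stationary demand has $M=1$, a weekly pattern has $M=7$, and fully non-stationary demand has $M=H$. No smoothness, convexity or mixing is assumed.

**Contributions.**

- We determine the minimax regret up to logarithms, including its dependence on the variance and its lower-order term (Theorems 1 and 4). With one law and total reward at most one, it is $\sqrt K$ times a polylogarithm.
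- We show that the number of samples needed for a given loss per step is governed by the effect of one disturbance on the optimal value. It can be exponentially smaller than the horizon and the range of the value function (Theorems 2 and 3). The empirical model fails in this regime (Proposition 1).
- We prove a Bernstein-type guarantee for adaptive queries that does not refer to control (Theorem 5).

## 2 Related Literature

**RL with Exogenous Disturbances.** Alharbi et al. (2024) remove polynomial dependence on states and actions, at the price of a high power of $H$. Wan et al. (2024) find the minimax rate in terms of an effective dimension $r$, which can be as large as the disturbance alphabet. Maran et al. (2026) allow Markov disturbances and also pay for the alphabet. For discounted problems, Pla et al. (2026) obtain the worst-case optimal sample size $\tilde{\mathcal O}((1-\gamma)^{-3}\epsilon^{-2})$ for total error $\epsilon\le1$, independently of the alphabet. Each of these bounds is polynomial in the horizon or the alphabet size.

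**RL without Horizon Dependence.** Horizon-free and variance-dependent bounds are known for tabular MDPs (Zanette and Brunskill 2019; Zhang, Ji and Du 2021; Zhou et al. 2026), but they are polynomial in $SA$. Optimal average-reward bounds scale with the global span of the bias function (Zurek and Chen 2024). We borrow the monotonicity of variance-adjusted backups from Zhang, Ji and Du. We also use a local form of the span truncation of Fruit et al. (2018).

**Adaptive Data Analysis.** Private multiplicative weights (Hardt and Rothblum 2010) answers $Q$ adaptive queries on a domain $\mathcal W$ to error $\epsilon$ with $\mathrm{polylog}(Q,|\mathcal W|)/\epsilon^3$ samples (Bassily et al. 2016). Lyu and Talwar (2024) prove that this exponent is optimal for procedures that are also accurate on their own sample, and ask about other procedures. Gribelyuk et al. (2026) obtain $\tilde{\mathcal O}(\sqrt Q/\epsilon+1/\epsilon^2)$ by reweighting privately used samples and bounding the number of corrections. That idea is the closest precedent for our procedure. Feldman and Steinke (2017) obtain variance-dependent errors with sample size growing as $\sqrt Q$.

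Our addition is the full Bernstein error for every query, with polylogarithmic dependence on $Q$. This accuracy for low-variance queries is what our regret proof needs. In place of privacy we use the description-length argument of Dwork et al. (2015), together with the unnormalized multiplicative updates of Kivinen and Warmuth (1997).

## 3 Preliminaries

The state space $\mathcal S\subset\mathbb Z^d$ has $S$ elements, and there are $A$ actions. An episode has $H$ steps, with rewards $r_h(s,a)\in[0,1]$ and transitions
$$S_{h+1}=f_h(S_h,A_h)+W_h .$$
The learner knows $f_h$, $r_h$, and a set $\mathcal W$ that contains the disturbances and satisfies $f_h(s,a)+\mathcal W\subseteq\mathcal S$. Hence $|\mathcal W|\le S$, and $f_h$ takes at most $S$ values. Clipping at a boundary can be made part of the next application of $f$.

Disturbances are independent of the past, and $W_h$ has the unknown law $\nu_{\ell(h)}$. The schedule $\ell:[H]\to[M]$ is known and onto. Every transition reveals its disturbance, whatever action was taken.

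Write $V_h^\pi$ and $V_h^\star$ for the value functions, and fix a deterministic optimal policy $\pi^\star$. Over $K$ episodes with arbitrary initial states, let $T=HK$ and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$

For a measure $m$ and a function $q$ on $\mathcal W$, write $m[q]=\sum_wm(w)q(w)$ and $\mathrm{sp}(q)=\max q-\min q$. Our bounds involve four quantities:

- $B\in[1,H]$ bounds the remaining return of $\pi^\star$ almost surely, from every state and step.
- $v^\star$ is the largest variance, over initial states, of the return of $\pi^\star$.
- With $q_{h,s}(w)=V_{h+1}^\star(f_h(s,\pi_h^\star(s))+w)$, the local variance and local oscillation are
$$\sigma^2=\max_{h,s}\mathrm{Var}_{\nu_{\ell(h)}}(q_{h,s}),\qquad b=\max\Big\{1,\ \max_{h,s}\mathrm{sp}(q_{h,s})\Big\}.$$

Suppose $V^\star$ is $L$-Lipschitz, as Alharbi et al. assume, and $\mathcal W$ has diameter $D$. Then $\sigma\le LD$, $b\le\max\{1,LD\}$ and $v^\star\le HL^2D^2$, even if $V^\star$ has range of order $H$.

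## 4 Main Results

### 4.1 Algorithm

The planner never averages over the samples directly. It uses a surrogate law $\mu$, maintained by a hierarchy of levels. Each level owns a block of samples and corrects the overfitting of the level below it. Products and exponentials of functions are taken pointwise.

> **Algorithm 1: Maintaining a surrogate law**
>
> **Input:** $N$ samples, a query budget $Q$, and $p\in(0,1)$. Set
> $$J=\lceil\log_2N\rceil+1,\quad n=\lfloor N/J\rfloor,\quad \Gamma=Q+N,\quad \iota=\log\frac{10|\mathcal W|N\Gamma}{p},$$
> $$\alpha=\frac{128J\iota^2}{n},\qquad \eta=\frac1{32J},\qquad \tau=\frac{\alpha}{\eta^2}.$$
> If $\tau>1/6$, keep $\mu$ uniform and return $\Delta=\mathrm{sp}(q)$ for every query $q$.
>
> **State.** Let $\hat\nu_1,\dots,\hat\nu_J$ be the empirical laws of $J$ disjoint blocks of $n$ samples. Level $j$ holds a weight function $\omega_j$, initially $1$, and a measure $m_j$, initially $1/(N|\mathcal W|)$ at each point. At all times,
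> $$\tilde\mu=\sum_{j=1}^Jm_j\prod_{i>j}\omega_i,\qquad \mu=\tilde\mu/\tilde\mu[1].$$
>
> **Test$(g)$.**
> 1. Set $g_J=g$ and $g_{j-1}=\omega_j(e^{g_j}-1)$. Set $U_j=\sum_{i\le j}\big(m_i[e^{g_i}-1]+\alpha\big)$.
> 2. The test passes if $\hat\nu_j[g_j]\le U_j$ for all $j\in[J]$.
> 3. Otherwise, *update* the smallest violating level $j$:
> $$m_j\leftarrow m_je^{g_j},\qquad \omega_j\leftarrow\min\{\omega_je^{g_j},\,1+1/J\}.$$
>
> **Query$(q)$.** If $q$ is constant, return $\Delta=0$. Otherwise repeat the following *attempt*, aborting if $\Gamma$ attempts have been made in total.
> 1. Set $y=(q-\mu[q])/\mathrm{sp}(q)$ and $\bar v=\tilde\mu[y^2]+\tau$.
> 2. Test $\pm\sqrt{\alpha/\bar v}\,y$ and $\pm\eta y^2$ in a fixed order, stopping at the first failure.
> 3. If all four tests pass, return $\Delta=\mathrm{sp}(q)\sqrt{\tau\bar v}$.

For $V:\mathcal S\to\mathbb R$, define the truncated continuation value
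$$[V]_{x,\beta}(w)=\min\Big\{V(x+w),\ \beta+\min_{w'\in\mathcal W}V(x+w')\Big\}.$$

> **Algorithm 2: Pessimistic planning**
>
> Start one copy of Algorithm 1 for each law, and set $V_{H+1}=0$. For $h=H,\dots,1$:
> 1. For each $x$ in the range of $f_h$ and each $\beta\in\{1,2,4,\dots,2^{\lceil\log_2H\rceil}\}$, submit $q=[V_{h+1}]_{x,\beta}$ to copy $\ell(h)$. When the query returns, record $\mu[q]-\Delta$.
> 2. Let $\underline P_h(x)$ be the largest value recorded for $x$.
> 3. Set $V_h(s)=\max_a\{r_h(s,a)+\underline P_h(f_h(s,a))\}$, and let $\hat\pi_h(s)$ be a maximizer.

Online, we act arbitrarily in the first episode. After episodes $1,2,4,8,\dots$ we rerun Algorithm 2 on all disturbances seen so far. None of $B,v^\star,\sigma,b$ needs to be known.

An attempt takes $\mathcal O(J|\mathcal W|)$ arithmetic operations. The total cost is therefore $\tilde{\mathcal O}(HS(A+|\mathcal W|)+T|\mathcal W|)$. The first term is the cost of ordinary dynamic programming with known laws.

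### 4.2 Sample Complexity

Throughout, $c$ and the constants hidden by $\mathcal O$ and $\Omega$ are absolute.

**Theorem 1.** *Let $\kappa=c\log^6(2ST/p)$. With probability at least $1-p$, the online algorithm satisfies*
$$\mathrm{Regret}(K)=\mathcal O\Big(\sqrt{\kappa Mv^\star K}+\kappa MB\log(2K)\Big).$$

For one law and a fixed initial state, the leading term is, up to logarithms, the standard deviation of the optimal controller's own cumulative reward. For $M=1$ the bound is always $\tilde{\mathcal O}(\sqrt{HT})$, compared with $\tilde{\mathcal O}(\sqrt{H^6T})$ for UCB-f. With Lipschitz values it is $\tilde{\mathcal O}(LD\sqrt T+H)$.

The next two results apply even when the data cover a tiny fraction of one episode.

**Theorem 2.** *Let $M=1$ and $\kappa=c\log^6(2SHN/p)$. Given $N$ samples, with probability at least $1-p$, Algorithm 2 returns a policy such that, for all $s$,*
$$\frac{V_1^\star(s)-V_1^{\hat\pi}(s)}{H}=\mathcal O\Big(\sigma\sqrt{\frac\kappa N}+\frac{\kappa b}{N}\Big).$$

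**Theorem 3.** *Consider a time-invariant system with any discount factor $\gamma<1$. Suppose a number $b$ is known with $\mathrm{sp}\big(V^\star(f(s,\pi^\star(s))+\cdot)\big)\le b$ for all $s$. Let $\kappa=c\log^6(2SN/p)$. From $N$ samples one can compute a stationary policy such that, with probability at least $1-p$,*
$$(1-\gamma)\|V^\star-V^{\hat\pi}\|_\infty\le4b\sqrt{\kappa/N}.$$

So $\tilde{\mathcal O}(b^2/\epsilon^2)$ samples suffice. This is what estimating one mean of range $b$ to accuracy $\epsilon$ requires. It is consistent with worst-case lower bounds, in which $b$ can be of order $1/(1-\gamma)$.

Both terms of Theorem 1 are necessary.

**Theorem 4.** *Let $H\ge2$, let $M$ divide $H$, and let $1\le B\le H$ and $0\le v\le B^2$. There is an additive system with nine states, two actions and returns at most $B$ with the following property. For every $K$ and every learner, some $M$ laws with $v^\star\le v$ give*
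$$\mathbb E\,\mathrm{Regret}(K)=\Omega\Big(\min\big\{BK,\ \sqrt{MvK}+MB\big\}\Big).$$

Simply planning with the empirical law does not give Theorem 2.

**Proposition 1.** *For every $H\ge16$ there is a system with $M=b=1$ and $S=\mathcal O(H^4)$ in which, for every $N\le H/8$, each policy that is greedy in the empirical model loses at least $1/5$ per step in expectation.*

On this system, Algorithm 2 reaches any constant loss per step with $\mathrm{polylog}(H)$ samples. All our upper bounds rest on the following result.

**Theorem 5.** *Run Algorithm 1 on $N$ independent samples from any law $\nu$ on $\mathcal W$. Submit at most $Q$ queries, each an arbitrary function of the earlier surrogate laws and answers. With probability at least $1-p$, the algorithm does not abort, makes fewer than $N$ updates, and on returning from every query $q$ satisfies*
$$|\mu[q]-\nu[q]|\le\Delta\le\sqrt{\frac{\kappa_0\,\mathrm{Var}_\nu(q)}N}+\frac{\kappa_0\,\mathrm{sp}(q)}N,\qquad\kappa_0=2^{21}J^4\iota^2=\mathcal O(\iota^6).$$

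## 5 Proofs Sketch

Complete proofs are in the appendix.

### 5.1 Overfitting of One Block

Block $j$ affects the run only through the times at which level $j$ is updated. If there are $R_j$ updates, the block reveals about $R_j\iota$ bits. On functions produced by the run, it then behaves like a law at relative entropy $R_j\iota/n$ from $\nu$. For the first block, this is far too large to give the accuracy we need.

### 5.2 Contraction of the Number of Updates

Level $j+1$ only has to repair this discrepancy. Its weights make small relative corrections. Its measure supplies mass in places that the lower block has missed. Each update makes progress $\alpha$, so
$$R_{j+1}\,\alpha\ \lesssim\ J\iota\cdot\frac{(R_j+R_{j+1}+1)\iota}{n}.$$
Our choice of $\alpha$ gives $R_{j+1}\le R_j/2$. The top level is therefore never updated. Its block checks every answer without influencing any query.

### 5.3 Regret and Policy Guarantees

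Pessimism makes $V_h$ a lower bound on the value of $\hat\pi$. On functions of small span, the mean minus a small multiple of the variance is monotone. Truncation lets us use this fact to compare $V_h$ with a fixed function. We compare with $V^\star$ for Theorem 2, and with the exponential-utility value of $\pi^\star$ for Theorem 1.

## 6 Discussion

**Logarithmic Factors.** The constants and the sixth power of the logarithm are not optimized. As stated, the algorithm is not practical at small sample sizes.

**Noise in the Model.** Suppose the disturbances are recorded directly, but the planner has only $\hat f$, with $\|\hat f-f\|_\infty\le\zeta/2$ and $\hat f+\mathcal W\subseteq\mathcal S$. Suppose also that $V^\star$ is $L$-Lipschitz with $L$ known. Replace $V_{h+1}$ by its largest $L$-Lipschitz minorant, and subtract $L\zeta/2$ from each backup. This preserves pessimism. Any lower bound of the form $V_{h+1}^\star-C$ also survives the replacement, so Theorem 2 holds with an additional $L\zeta$ per step. We do not cover disturbances inferred through an incorrect $\hat f$, because those residuals are not independent samples of one law.

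**Other Systems.** Additivity is used only to observe the disturbances and to bound the sizes of the alphabet and the query set. The upper bounds hold for any known update map with observed disturbances, with $SA|\mathcal W|$ replacing $S$ inside the logarithms.

## 7 Conclusion

With known dynamics, one set of disturbance samples can support every Bellman backup at almost the accuracy that it gives a single fixed expectation. Up to logarithms, the cost of learning is then set by the number of unknown laws and by their effect on the optimal return. A variance-dependent guarantee for dynamics that are themselves being learned remains open.

## Appendix A: Properties of the Surrogate Law

Since $J\le N$, we have $n\ge N/(2J)$, and hence $6\tau\le\kappa_0/N$. This proves Theorem 5 when $\tau>1/6$, so assume $\tau\le1/6$.

Note that $\iota\ge2$ and $|y|\le1$, and that every tested function satisfies $|g|\le\eta$. We repeatedly use
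$$0\le e^z-1-z\le z^2\qquad(|z|\le1).\tag{1}$$

### A.1 Linearization

**Lemma 1.** *In every test, $|g_j|\le1$ for all $j$, and $U_J\le\tilde\mu[g+16Jg^2]+J\alpha$.*

*Proof.* When $|g_i|\le1$, (1) lets us write $e^{g_i}-1=\xi_ig_i$ with $|\xi_i-1|\le|g_i|$. If $|g_i|\le1/J$ for all $i>j$, then
$$|g_j|\le(1+1/J)^{2(J-j)}|g|\le8|g|\le1/J.$$
By downward induction this holds for every $j$. Moreover,
$$e^{g_j}-1=g\prod_{i>j}\omega_i\prod_{i\ge j}\xi_i,\qquad\Big|\prod_{i\ge j}\xi_i-1\Big|\le e^{8J|g|}-1\le16J|g|.$$
Thus $e^{g_j}-1\le(g+16Jg^2)\prod_{i>j}\omega_i$. Integrate against $m_j$ and sum over $j$. ∎

### A.2 Concentration

Consider a run until it finishes or aborts. Let $R_j$ be the number of updates of level $j$, and let $G_j$ be the sum of the functions $g_j$ used in those updates. Let $\bar G_j$ be $G_j$ clipped to $[-\iota,\iota]$, and set
$$F_j=\frac{\bar G_j}{8J\iota},\qquad\text{so that }|F_j|\le\frac18 .$$

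**Lemma 2.** *With probability at least $1-p$, the following hold:*
$$\hat\nu_j[F_j]\le\nu[F_j+F_j^2]+\frac{(R_j+1)\iota}n\qquad(1\le j\le J),\tag{2}$$
$$\nu[F_{j+1}+F_{j+1}^2]\le\hat\nu_j[F_{j+1}+4F_{j+1}^2]+\frac{(R_j+1)\iota}n\qquad(1\le j<J),\tag{3}$$
*and, if $R_J=0$, every tested $g$ satisfies*
$$\nu[g-g^2]\le\hat\nu_J[g]+\iota/n.\tag{4}$$

*Proof.* Let $F$ be independent of block $j$, with $|F|\le1$. By (1), $\log\nu[e^F]\le\nu[F+F^2]$. Markov's inequality applied to $e^{n\hat\nu_j[F]}$ gives
$$\Pr\big(\hat\nu_j[F]>\nu[F+F^2]+x/n\big)\le e^{-x}.\tag{5}$$

Index tests by their attempt and their position in it, that is, by $[\Gamma]\times[4]$. For a level $j$ and a set $I\subseteq[\Gamma]\times[4]$, define the *$(j,I)$-run*. It uses the same algorithm and the same rule for choosing queries, but declares level $j$ violated exactly at the tests in $I$. This run does not depend on block $j$.

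By induction over tests, the real run equals the $(j,I)$-run when $I$ is the real set of level-$j$ updates. Indeed, at a test outside this set, either a lower level is updated or level $j$ is not violated.

For every pair $(j,I)$, apply (5) with $x=(|I|+1)\iota$ to two functions of the $(j,I)$-run. The first is $F_j$. The second, for $j<J$, is $-z$, where $z=F_{j+1}+4F_{j+1}^2$. Since $|z|\le\frac32|F_{j+1}|$, we have $z-z^2\ge F_{j+1}+F_{j+1}^2$. This gives (2) and (3). For (4), apply (5) with $x=\iota$ to $-g$, for each test of the $(J,\emptyset)$-run.

Finally, $\sum_Ie^{-|I|\iota}=(1+e^{-\iota})^{4\Gamma}\le2$. The total failure probability is at most $(4J+4\Gamma)e^{-\iota}\le p$. ∎

### A.3 Counting Updates

**Lemma 3.** *On the event of Lemma 2, $R_1<N/2$ and $R_j\le R_{j-1}/2$ for $j\ge2$.*

*Proof.* Set $\hat\nu_0=0$ and $U_0=0$. At an update of level $j$, level $j-1$ is not violated. Therefore
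$$\hat\nu_j[g_j]>U_j\ge\hat\nu_{j-1}\big[\omega_j(e^{g_j}-1)\big]+m_j[e^{g_j}-1]+\alpha.$$
The term $m_j[e^{g_j}-1]$ is exactly the change in the mass of $m_j$. Let $Z_j$ be the sum of $\omega_j(e^{g_j}-1)$ over the updates of level $j$, with $\omega_j$ taken just before each update. Summing gives
$$R_j\alpha+\frac1{N|\mathcal W|}\sum_we^{G_j(w)}\le\frac1N+\hat\nu_j[G_j]-\hat\nu_{j-1}[Z_j].\tag{6}$$

*Step 1: a lower bound on $Z_j$.* Fix $w\in\mathcal W$ and $x\in[-1,1/J]$. Put $a=1+x$ and
$$\Psi(\omega)=a\log(a/\omega)-a+\omega\ge0,$$
with $0\log0=0$. Replacing $\omega$ by $\omega e^g$ changes $\Psi$ by $\omega(e^g-1)-ag$. Capping $\omega$ at $1+1/J\ge a$ cannot increase $\Psi$. Also $\Psi(1)\le x^2$. Summing over the updates,
$$Z_j(w)\ge(1+x)G_j(w)-x^2.\tag{7}$$
In particular, $x=-1$ gives $Z_j\ge-1$.

*Step 2: an upper bound on $G_j$.* By Lemma 1, $G_j\le\Gamma$. The right side of (6) is thus at most $\Gamma+2$. It follows that
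$$G_j\le\log\big(N|\mathcal W|(\Gamma+2)\big)\le\iota,\qquad\text{and so}\qquad G_j\le\bar G_j.$$
For $j=1$, (6) now gives $R_1\le(1+\iota)/\alpha<N/2$.

*Step 3: the recursion.* We claim that
$$Z_j\ge\bar G_j+\frac{\bar G_j^2}{2J\iota}=8J\iota\,(F_j+4F_j^2).$$
Where $|G_j|\le\iota$, this follows from (7) with $x=G_j/(J\iota)$, since $J\iota\ge2$. Where $G_j<-\iota$, the claimed bound equals $-\iota+\iota/(2J)\le-1$, and $Z_j\ge-1$ suffices.

For $j\ge2$, substitute the claim in (6). Then use (2) for block $j$ and (3) for block $j-1$:
$$R_j\alpha\le\frac1N+8J\iota\Big(\hat\nu_j[F_j]-\hat\nu_{j-1}[F_j+4F_j^2]\Big)\le\frac{8J\iota^2}{n}(R_j+R_{j-1}+3).$$
Hence $15R_j\le R_{j-1}+3$. If $R_{j-1}=0$, this forces $R_j=0$. Otherwise $R_j\le4R_{j-1}/15$. ∎

### A.4 Proof of Theorem 5

Work on the event of Lemma 2. Lemma 3 gives $\sum_jR_j<N$ and $R_J=0$. Every attempt ends with an update or a completed query, so the algorithm does not abort.

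By (4), Lemma 1 and $\iota/n\le\alpha$, every test that passes satisfies
$$\nu[g-g^2]\le\tilde\mu[g+16Jg^2]+2J\alpha.\tag{8}$$

Consider an attempt in which all four tests pass. Then $\tilde\mu$ does not change during it, and $\tilde\mu[y]=0$. Put $t=\nu[y^2]$. Note that $16J\eta=1/2$, $2J\alpha=\eta\tau/16$ and $y^4\le y^2$. Applying (8) to $g=\eta y^2$ and to $g=-\eta y^2$ gives
$$(1-\eta)t\le\tfrac32(\bar v-\tau)+\tfrac{\tau}{16},\qquad\tfrac12(\bar v-\tau)\le(1+\eta)t+\tfrac\tau{16}.$$
Thus $t\le2\bar v$ and $\bar v\le3t+2\tau$. The other two tests give
$$\sqrt{\alpha/\bar v}\;|\nu[y]|\le\frac\alpha{\bar v}(t+16J\bar v)+2J\alpha\le20J\alpha.$$
So $|\nu[y]|\le20J\sqrt{\alpha\bar v}\le\sqrt{\tau\bar v}$, which says that $|\mu[q]-\nu[q]|\le\Delta$.

Finally, $t\le\mathrm{Var}_\nu(y)+\tau\bar v$. Together with $\bar v\le3t+2\tau$ and $\tau\le1/6$, this gives $\bar v\le6\mathrm{Var}_\nu(y)+4\tau$. Therefore
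$$\Delta\le\sqrt{6\tau\,\mathrm{Var}_\nu(q)}+2\tau\,\mathrm{sp}(q),$$
and $6\tau\le\kappa_0/N$ completes the proof. ∎

## Appendix B: Sample Complexity Proofs

### B.1 Pessimism and Comparison

Suppose copy $i$ of Algorithm 1 has $N_i$ samples and budget $Q=SH(\lceil\log_2H\rceil+1)$. Assume the conclusion of Theorem 5 holds for every copy, with $\kappa_0\le\kappa$. At step $h$ we abbreviate $\nu=\nu_{\ell(h)}$.

**Lemma 4.** *Let $\beta_0\in[1,H]$, $0<\lambda\le1/(4\beta_0)$ and $e_0\ge0$. Let $u_1,\dots,u_{H+1}$ be functions on $\mathcal S$ with $u_{H+1}=0$. Suppose that for every $(h,s)$, with $a=\pi_h^\star(s)$ and $u'=u_{h+1}(f_h(s,a)+\cdot)$,*
$$\mathrm{sp}(u')\le\beta_0,\qquad u_h(s)\le r_h(s,a)+\nu[u']-\lambda\mathrm{Var}_\nu(u')+e_0.$$
*Then*
$$V_1^{\hat\pi}\ge u_1-He_0-\frac{2\kappa}\lambda\sum_{h=1}^H\frac1{N_{\ell(h)}}.$$

*Proof.* Truncation only lowers a function, so $\underline P_h(x)\le\nu[V_{h+1}(x+\cdot)]$. Backward induction gives $V_h\le V_h^{\hat\pi}$.

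For the other direction, choose $\beta$ in the grid with $\beta_0\le\beta<2\beta_0$, so that $2\lambda\beta\le1$. Let $\Phi(q)=\nu[q]-\lambda\mathrm{Var}_\nu(q)$. On the convex set $\{q:\mathrm{sp}(q)\le\beta\}$,
$$\frac{\partial\Phi}{\partial q(w)}=\nu(w)\big(1-2\lambda(q(w)-\nu[q])\big)\ge0.$$
Hence $\Phi$ is monotone on this set.

Suppose $V_{h+1}\ge u_{h+1}-C$ for a constant $C$. Let $x=f_h(s,a)$ and $q=[V_{h+1}]_{x,\beta}$. Since $\mathrm{sp}(u')\le\beta$, the truncation level is at least $\max u'-C$, so $q\ge u'-C$. With $N=N_{\ell(h)}$, Theorem 5 and the AM–GM inequality give
$$\underline P_h(x)\ge\nu[q]-2\sqrt{\frac{\kappa\mathrm{Var}_\nu(q)}N}-\frac{2\kappa\beta}N\ge\Phi(q)-\frac{2\kappa}{\lambda N}\ge\Phi(u')-C-\frac{2\kappa}{\lambda N}.$$
Thus $V_h\ge u_h-C-e_0-2\kappa/(\lambda N)$. The lemma follows by induction. ∎

### B.2 Proof of Theorems 1, 2 and 3

**Proof of Theorem 1.** Let $X_h$ be the return of $\pi^\star$ from step $h$ onward. For $0<\lambda\le1/(4B)$, put $\theta=4\lambda$ and
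$$u_h(s)=-\theta^{-1}\log\mathbb E\big[e^{-\theta X_h}\mid S_h=s\big]\in[0,B].$$
In the notation of Lemma 4, let $Y=\theta(\nu[u']-u')\in[-1,1]$. The Markov property gives
$$u_h(s)=r_h(s,a)+\nu[u']-\theta^{-1}\log\nu[e^Y].$$
Since $e^z\ge1+z+z^2/3$ for $z\ge-1$,
$$\log\nu[e^Y]\ge\log\big(1+\nu[Y^2]/3\big)\ge\nu[Y^2]/4=\theta\lambda\,\mathrm{Var}_\nu(u').$$
So Lemma 4 applies with $\beta_0=B$ and $e_0=0$. Applying (1) to $\theta(\mathbb EX_1-X_1)$ also gives $u_1\ge V_1^\star-4\lambda v^\star$.

After $k$ episodes, law $i$ has $N_i=k|\ell^{-1}(i)|$ independent samples. Hence $\sum_h1/N_{\ell(h)}=M/k$. From every initial state, the policy computed at that point loses at most
$$\min_{0<\lambda\le1/(4B)}\Big(4\lambda v^\star+\frac{2\kappa M}{\lambda k}\Big)=\mathcal O\Big(\sqrt{\frac{\kappa Mv^\star}k}+\frac{\kappa MB}k\Big).$$

At most $T$ copies of Algorithm 1 are ever started. Give each one failure probability $p/T$, so that $\kappa_0\le c\log^6(2ST/p)$. The first episode loses at most $B$. Episode $k\ge2$ uses a policy computed from at least $k/2$ episodes. Summing over $k$ proves the theorem. ∎

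**Proof of Theorem 2.** Apply Lemma 4 with $u=V^\star$, $\beta_0=b$ and $e_0=\lambda\sigma^2$. The loss per step is at most $\lambda\sigma^2+2\kappa/(\lambda N)$. Minimize over $0<\lambda\le1/(4b)$. ∎

**Proof of Theorem 3.** For a probability law $\mu$ on $\mathcal W$, define
$$(\mathcal T_\mu V)(s)=\max_a\Big\{r(s,a)+\gamma\,\mu\big[[V]_{f(s,a),b}\big]\Big\}.$$
This operator is monotone, and $\mathcal T_\mu(V+C)=\mathcal T_\mu V+\gamma C$ for constants $C$. It is therefore a $\gamma$-contraction in the supremum norm. Also $\mathcal T_\nu V^\star=V^\star$, because truncation leaves the optimal action's term unchanged and can only lower the others.

Run Algorithm 1 with $Q=SN$, in at most $N$ passes. In each pass, compute the fixed point $V$ of $\mathcal T_\mu$ for the current $\mu$, and submit $[V]_{x,b}$ for every $x$ in the range of $f$. Stop after a pass with no update, and output the maximizing policy $\hat\pi$.

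On the event of Theorem 5 there are fewer than $N$ updates, so such a pass occurs. Each query $q$ of that pass has span at most $b$. Hence
$$|\mu[q]-\nu[q]|\le b\min\big\{1,\ \sqrt{\kappa/N}+\kappa/N\big\}\le2b\sqrt{\kappa/N}=:\epsilon_0.$$
It follows that $\|\mathcal T_\nu V-V\|_\infty\le\epsilon_0$, and so $V\ge V^\star-\epsilon_0/(1-\gamma)$. In addition,
$$V(s)\le r(s,\hat\pi(s))+\gamma\,\nu\big[V(f(s,\hat\pi(s))+\cdot)\big]+\epsilon_0,$$
which gives $V^{\hat\pi}\ge V-\epsilon_0/(1-\gamma)$. Combining the two bounds proves the theorem. ∎

## Appendix C: Lower Bounds

**Proof of Theorem 4.** Take $\mathcal S=\{0,\dots,8\}$, actions $\{1,2\}$ and $\mathcal W=\{0,1,2\}$. Call the states $3,5,6,7$ *alive*, and start at $3$. At alive states, set $f(s,a)=3a$ and $r=B/H$. At all other states, set $f=0$ and $r=0$. An alive system thus dies exactly when the disturbance equals the action, and it never recovers.

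Use each law for $H/M$ steps, and put
$$n_0=\frac{KH}M,\qquad p_0=\frac v{8HB^2},\qquad\delta=\min\Big\{\frac1{4H},\ \frac12\max\Big\{\sqrt{\frac{p_0}{n_0}},\frac1{n_0}\Big\}\Big\}.$$
Draw $\vartheta\in\{1,2\}^M$ uniformly. Law $i$ gives mass $p_0$ to $\vartheta_i$, mass $p_0+\delta$ to $3-\vartheta_i$, and the rest to $0$.

The optimal action at step $h$ is $\vartheta_{\ell(h)}$. The optimal return equals $B$ with probability at least $1-Hp_0$, so $v^\star\le B^2Hp_0\le v$. At an alive state, the wrong action has gap at least $\delta B(H-h)/(2H)$.

Fix an episode and a step $h$. With probability at least $1-H(2p_0+\delta)\ge1/2$, all earlier disturbances in this episode are zero. This event is independent of $\vartheta$ and of the earlier episodes. On it, the system is alive, and the learner has at most $n_0$ informative samples of law $\ell(h)$.

The two candidates for this law have Hellinger affinity
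$$1-\big(\sqrt{p_0+\delta}-\sqrt{p_0}\big)^2\ge1-\frac{\delta^2}{p_0+\delta}\ge1-\frac1{2n_0}.$$
Their $n_0$-fold products therefore have affinity at least $1/2$. By Le Cam's inequality, the Bayes error is at least a quarter of the squared affinity, hence at least $1/16$.

Expected regret is the sum of the expected action gaps. Averaged over $\vartheta$, it is at least
$$K\sum_{h=1}^H\frac1{32}\cdot\frac{\delta B(H-h)}{2H}\ge\frac{KBH\delta}{256}=\Omega\Big(\min\big\{BK,\ \sqrt{MvK}+MB\big\}\Big).$$
Some $\vartheta$ attains this bound. ∎

**Proof of Proposition 1.** Let $m=100H^2$. The states are pairs $(z,w)\in\{0,\dots,m\}\times[m]$, and the initial state is $(0,1)$. The disturbance is $(0,w')$ with $w'$ uniform on $[m]$.

At $(0,w)$ there are two actions. *Waiting* has $f=(0,0)$ and reward $0$. *Committing* has $f=(w,0)$ and reward $1/2$. At $(z,w)$ with $z\ne0$, both actions have $f=(z,0)$ and reward $\frac12+\frac12\mathbf 1\{w=z\}$.

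By symmetry, $V_h^\star(z,w)$ depends on $w$ only through the term $\frac12\mathbf 1\{w=z\}$, so $b=1$. Committing at once shows that $V_1^\star\ge H/2$.

Now consider the empirical model at a state $(0,w)$, where $w$ is absent from the sample and $t$ steps remain after the current one. Committing has value $(t+1)/2$. Waiting once and then committing has value at least $t/2+(t-1)/(2N)$, because every sampled value has empirical mass at least $1/N$. So the greedy policy waits whenever $t>N+1$.

With probability at least $1-HN/m\ge1-1/800$ over the sample and the true episode, no state in the episode has a sampled second coordinate. The policy then earns at most $N+2\le H/4$. Its expected loss is at least $H/2-H/4-H/800\ge H/5$. ∎
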